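\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\usage}[1]{\par\noindent\textbf{Usage note.} #1}
\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\sT}{\mathsf T}
\newcommand{\fA}{\mathfrak A}
\newcommand{\fB}{\mathfrak B}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\LN}{\mathrm{LN}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Ensemble Rates for Transformer Measure Neural Mappings}
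\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case rate at which a fixed softmax transformer, evaluated on $N$ samples from a noncompact law, approaches its population limit. Post-norm stacks are ensemble consistent at every law on which they are defined. Their expected $W_p$ error differs from the i.i.d.\ sampling error of the output law by at most an attention error. For sub-Gaussian inputs and $1\le p\le2$, the optimal exponent of this error is $\min\{1/2,1/(4pH^2)\}$ at every depth, where $H$ is the whitened norm of the first-layer score matrices. It improves to $\min\{1/2,1/(1+pH^2)\}$ for strongly sub-Gaussian laws and Gaussian mixtures, so Gaussian inputs are not the worst case. We also find both exponents for all $p>2$, the threshold for an $O(N^{-1/2})$ bound, and the optimal subpolynomial rate for tails between exponential and Gaussian. For stacks without normalization we prove a dimension-independent exponent that decays geometrically with depth, and we show that it is optimal when the scores are large. The proofs localize the queries to cells and control each cell by one Hilbert-space-valued sample mean.
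\end{abstract}

\section{Introduction}

A network evaluated on particles represents an operator on probability laws only if its output settles down as particles are added. \citet{mnm} call this property \emph{ensemble consistency}. A measure-dependent neural pushforward that has it is a \emph{measure neural mapping} (MNM). Let $\sT$ be a fixed post-norm self-attention stack and let $\mu^N$ be the empirical measure of $N$ independent samples from $\mu$. Their Stack Limit theorem gives
\begin{equation}\label{eq:source}
 \E W_p\bigl(\sT(\mu^N),\sT(\mu)\bigr)\le C\bigl(\E W_p(\mu^N,\mu)+N^{-1/2}\bigr)
\end{equation}
under two hypotheses. The exponential tilts of $\mu$ must have uniformly bounded covariance, a property called strong sub-Gaussianity. In addition, either the tails of $\mu$ are lighter than Gaussian or the first-layer score matrices are small. This leaves out Gaussian inputs to networks with large weights, as well as general Gaussian mixtures.

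We remove both hypotheses and identify what replaces the term $N^{-1/2}$. Consistency needs neither of them. The $N^{-1/2}$ term persists for all sub-Gaussian laws up to an explicit threshold on the scores. Beyond it, \eqref{eq:source} can fail, and we prove upper and lower bounds with matching exponents.

\subsection{Literature Review}

\subsubsection{Attention on Compactly Supported Laws}

Wasserstein stability of attention on a compact set goes back to \citet{vuckovic}. Parametric rates through several layers are proved by \citet{chen} and \citet{mnm}. Like the latter, we compare the particles with an oracle ensemble moved by the population maps. This is the classical coupling of propagation of chaos \citep{sznitman}.

\subsubsection{Attention on Noncompact Laws}

For one layer and sub-Gaussian tokens, \citet{boursier} obtain a polynomial rate. \citet{bohbot} introduce the horizon $H$ and bound pooled Lipschitz statistics with exponent $1/(2+64H^2)$. Theorem~\ref{thm:layer} with $p=1$ raises this exponent to $\min\{1/2,1/(4H^2)\}$.

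The closest sharp result is that of \citet{yang}, for a single layer with exactly Gaussian tokens. It gives the exponent $\min\{1/2,1/(1+H^2)\}$ for pooled Lipschitz statistics and the threshold $2H^2=1$ for the mean squared error. For a head with independent values, it gives the exponent $\min\{1/2,1/(1+2H^2)\}$ for the root-mean-square error in probability. The one-layer Gaussian values of our exponent $\beta_\cR$ at $p=1,2$ are therefore due to Yang. We extend them to all $p$, to a non-Gaussian class and to stacks, and we show that the full sub-Gaussian class has a different exponent.

For deep stacks without normalization, \citet{cole} prove that sub-Gaussianity is preserved. For $d\ge3$ they bound the expected $W_1$ error by $N^{-\gamma/d}$ up to logarithms, where $\gamma<1$ is a H\"older exponent of the network. Our bound is $N^{-\min\{1/d,\beta_*\}+o(1)}$ with an explicit $\beta_*$, so the exponent of the network no longer multiplies $1/d$. Heavier tails have been treated by changing the attention kernel \citep{hargenrader,ganguly}; the second paper also uses a decomposition into cubes.

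\subsubsection{Related Probabilistic Results}

At a fixed query, attention is self-normalized importance sampling, whose accuracy is governed by the size of the weights \citep{agapiou,chatterjee}. The two transitions in the Gaussian profile $g_\cR$ below are those known for sums of random exponentials \citep{benarous}. Our other tools are standard: the Taylor feature map of the exponential kernel, a moment bound of the type in \citet{vonbahr}, and the Kolmogorov--Rogozin inequality \citep{esseen}.

\subsection{Contributions and Outline}

\begin{enumerate}
\item (Consistency on the Whole Domain) A post-norm stack is an MNM on all laws for which its first attention layer is defined (Theorem~\ref{thm:consistency}).
\item (Rates on All Sub-Gaussian Laws) We bound the attention error for arbitrary weights, depth and $p\ge1$ (Theorems~\ref{thm:layer} and~\ref{thm:stack}). The bound contains \eqref{eq:source}.
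\item (Heavier Tails) For tails $\exp(-t^\alpha/\tau)$ with $1<\alpha<2$, the error is at most $\exp(-(c+o(1))(\log N)^{\alpha-1})$ with an explicit $c$ (Theorem~\ref{thm:heavy}).
\item (Optimality) These exponents and the constant $c$ cannot be improved (Theorem~\ref{thm:lower}).
\item (Stacks without Normalization) We bound the loss of exponent at each layer and show that a geometric loss does occur (Theorems~\ref{thm:deep} and~\ref{thm:deeplower}).
\end{enumerate}

Section~\ref{sec:setting} introduces the stacks and the attention error. Upper bounds are in Section~\ref{sec:upper} and lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:conclusion} records what remains open, and Appendix~\ref{app} proves the auxiliary lemmas.

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for spectral and Hilbert norms. For $N\ge3$ and $z=(z_1,\dots,z_N)$, set
\[
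 R_N=\sqrt{2\log N},\qquad \|z\|_{N,p}=\Bigl(\frac1N\sum_i|z_i|^p\Bigr)^{1/p}.
\]
Constants and $o(1)$ terms may depend on $p$, the dimension, the input law and the network. For a law $\mu$ on $\R^d$, let
\[
 \psi_\mu(\lambda)=\log\int e^{\ip\lambda y}\mu(dy),\qquad
 J_{\mu,q}(\lambda)=\frac1q\psi_\mu(q\lambda)-\psi_\mu(\lambda).
\]
Thus $e^{J_{\mu,q}(\lambda)}$ is the $L^q(\mu)$ norm of the density of the tilted law. We often use Jensen's inequality in the form $\psi_\mu(\lambda)\ge-C|\lambda|$.

We keep three classes from \citet{mnm}. With $X\sim\mu$, we write $\mu\in\cP_{\alpha,\tau}$ if $\bbP(|X|\ge t)\le2e^{-t^\alpha/\tau}$ for all $t\ge0$. We write $\mu\in\mathcal{SG}_a$ if $\psi_\mu(\lambda)\le\ip\lambda{\E X}+a^2|\lambda|^2/2$ everywhere, and $\mu\in\mathcal{SSG}_a$ if $\|\nabla^2\psi_\mu\|\le a^2$ everywhere. Our results use two larger classes.

\begin{definition}[Gaussian Tail Classes]
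Let $\Sigma\succ0$. The class $\cS_\Sigma$ consists of the laws for which $\psi_\mu$ is finite and
\[
 \psi_\mu(\lambda)\le\tfrac12|\Sigma^{1/2}\lambda|^2+o(|\lambda|^2)\qquad\text{as }|\lambda|\to\infty .
\]
The \emph{regular} class $\cR_\Sigma$ consists of the laws in $\cS_\Sigma$ for which, uniformly in $q\in[1,2]$,
\[
 J_{\mu,q}(\lambda)\le\tfrac{q-1}2|\Sigma^{1/2}\lambda|^2+o(|\lambda|^2).
\]
\end{definition}

\begin{remark}[Examples]\label{rem:examples}
Clearly $\mathcal{SG}_a\subset\cS_{a^2I}$. The inequality $\ip\lambda x\le|x|^2/\tau'+\tau'|\lambda|^2/4$ shows that $\cP_{2,\tau}\subset\cS_{(\tau/2)I}$, and that $\cP_{\alpha,\tau}\subset\cS_\Sigma$ for every $\Sigma$ when $\alpha>2$. If $\mu\in\mathcal{SSG}_a$, then $f=a^2|\cdot|^2/2-\psi_\mu$ is convex with $f(0)=0$. Hence $f(q\lambda)\ge qf(\lambda)$, which gives $\mu\in\cR_{a^2I}$. A finite Gaussian mixture with covariances $\Sigma_k\preceq\Sigma$ has $\psi_\mu(\lambda)=\frac12\max_k\ip\lambda{\Sigma_k\lambda}+O(1+|\lambda|)$, so it also lies in $\cR_\Sigma$.
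\end{remark}

\section{Transformer Stacks and the Attention Error}\label{sec:setting}

\begin{definition}[Self-Attention Stack]
For $1\le\ell\le L$, fix finitely many heads $(\Theta_{\ell h},V_{\ell h})$ of $d\times d$ matrices and a Lipschitz map $\Phi_\ell:\R^d\to\R^d$. Set
\[
 \fA_\ell(x;\rho)=\sum_h\frac{\int e^{\ip x{\Theta_{\ell h}y}}V_{\ell h}y\,\rho(dy)}{\int e^{\ip x{\Theta_{\ell h}y}}\rho(dy)},
 \qquad
 \fB_\ell(x;\rho)=\Phi_\ell\bigl(x+\fA_\ell(x;\rho)\bigr).
\]
The stack maps $\mu_0=\mu$ to $\sT(\mu)=\mu_L$, where $\mu_\ell=\fB_\ell(\cdot;\mu_{\ell-1})_\sharp\mu_{\ell-1}$. It is \emph{post-norm} if every $\Phi_\ell$ has the form $\LN_{\ell,2}\circ(\mathrm{Id}+f_\ell)\circ\LN_{\ell,1}$, with $f_\ell$ Lipschitz and each $\LN$ a layer normalization.
\end{definition}

A layer normalization is the map $x\mapsto(x-\bar x\one)/\sqrt{\sigma_x^2+\epsilon}$ followed by a coordinatewise gain and shift. Here $\epsilon>0$, and $\bar x$ and $\sigma_x^2$ are the mean and variance of the coordinates. It is bounded and Lipschitz, and our post-norm upper bounds use only these two properties of $\Phi_\ell$. The multihead output projection is absorbed into the $V_{\ell h}$. When $\psi_\rho$ is finite,
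\[
 \fA_\ell(x;\rho)=\sum_hV_{\ell h}\nabla\psi_\rho(\Theta_{\ell h}^\top x).
\]

Let $X_1,\dots,X_N$ be i.i.d.\ with law $\mu$. Starting from $x_i^0=\tilde x_i^0=X_i$, define the computed and the oracle particles by
\[
 x_i^\ell=\fB_\ell(x_i^{\ell-1};\mu^N_{\ell-1}),\qquad
 \tilde x_i^\ell=\fB_\ell(\tilde x_i^{\ell-1};\mu_{\ell-1}),
\]
where $\mu_\ell^N$ and $\tilde\mu_\ell^N$ denote their empirical measures. We have $\tilde x_i^\ell=F_\ell(X_i)$ for a deterministic map $F_\ell$, so the oracle particles are i.i.d.\ with law $\mu_\ell$.

\begin{definition}[Attention Error]
With $\Delta_i^\ell=|x_i^\ell-\tilde x_i^\ell|$, the attention error is $\cE_{N,p}=\E\|\Delta^L\|_{N,p}$.
\end{definition}

Pairing the particles and using the triangle inequality gives
\begin{equation}\label{eq:split}
 \bigl|\E W_p\bigl(\sT(\mu^N),\sT(\mu)\bigr)-\E W_p(\tilde\mu_L^N,\mu_L)\bigr|\le\cE_{N,p}.
\end{equation}
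The second expectation would be incurred even by exact sampling from the output law. The attention error bounds the extra cost of running the network on the ensemble.

\section{Convergence Rates for Transformer Measure Neural Mappings}\label{sec:upper}

The rates are expressed through the profiles
\[
 g_\cS(t)=\bigl(\tfrac12-2t^2\bigr)_+,\qquad
 g_\cR(t)=\begin{cases}\frac12-t^2,&0\le t\le\frac12,\\ (1-t)_+^2,&t\ge\frac12.\end{cases}
\]
For $\cC\in\{\cS,\cR\}$, define the horizon and the exponent by
\begin{equation}\label{eq:beta}
 H=\max_h\|\Sigma^{1/2}\Theta_{1h}\Sigma^{1/2}\|,\qquad
 \beta_\cC(p,H)=\min_{0\le u\le1}\Bigl\{\frac{u^2}p+g_\cC(Hu)\Bigr\}.
\end{equation}
Informally, a fraction $N^{-u^2}$ of the queries lies at radius $uR_N$, and each of them has error $N^{-g_\cC(Hu)}$. Elementary minimization gives
\begin{align*}
 \beta_\cS(p,H)&=\min\Bigl\{\frac12,\frac1{4pH^2}\Bigr\}&&\text{if }p\le2\text{ or }H\ge\tfrac12,\\
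 \beta_\cR(p,H)&=\min\Bigl\{\frac12,\frac1{1+pH^2}\Bigr\}&&\text{if }p\le4\text{ or }H\ge1.
\end{align*}
Put $c_\cS=2$ and $c_\cR=1$. Then $g_\cC(t)\ge\frac12-c_\cC t^2$, with equality near $0$. So for every $p$, we have $\beta_\cC=\frac12$ exactly when $c_\cC pH^2\le1$.

\paragraph{Informal theorem (Post-norm rates).}
At any fixed depth, the attention error of a post-norm stack obeys the following bounds, and their exponents are optimal.
\begin{center}
\begin{tabular}{ll}
\toprule
Input law & Bound on $\cE_{N,p}$\\
\midrule
$\cR_\Sigma$ with $pH^2<1$, or $\cS_\Sigma$ with $2pH^2<1$ & $CN^{-1/2}$\\
$\cR_\Sigma$, any $H$ & $N^{-\beta_\cR(p,H)+o(1)}$\\
$\cS_\Sigma$, any $H$ & $N^{-\beta_\cS(p,H)+o(1)}$\\
$\cP_{\alpha,\tau}$ with $1<\alpha<2$ & $\exp(-(c+o(1))(\log N)^{\alpha-1})$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Why cells are used.}
The usual estimate $\E\|\cdot\|_{N,p}\le(\E\|\cdot\|_{N,p}^p)^{1/p}$ gives too much weight to rare samples. It already loses the exponent for Gaussian inputs at $p=2$ \citep{yang}. We instead split the queries into cells of fixed size. Only polylogarithmically many cells matter, so the triangle inequality over cells does not change the exponent. Within a cell, a first moment suffices.

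\subsection{Self-Attention Limits}

Denote the first-layer errors and their truncations by
\[
 E_i=|\fA_1(X_i;\mu^N)-\fA_1(X_i;\mu)|,\qquad \bar E_i=\min\{1,E_i\}.
\]

\begin{theorem}[Sub-Gaussian Self-Attention]\label{thm:layer}
Fix $p\ge1$, $\cC\in\{\cS,\cR\}$ and $\mu\in\cC_\Sigma$. Then $\E\|E\|_{N,p}\le N^{-\beta_\cC(p,H)+o(1)}$. If $c_\cC pH^2<1$, then $\E\|E\|_{N,p}\le CN^{-1/2}$.
\end{theorem}

\begin{proof}
Since $\beta_\cC$ is nonincreasing in $H$, it suffices to treat one head $\Theta$ with $V=I$.

\emph{One cell.}
For $\cC=\cS$, call the pairs $(q,c)=(1,0)$ and $(2,2)$ admissible. For $\cC=\cR$, call the pairs $(q,q-1)$ with $q\in[1,2]$ admissible. In both cases
\begin{equation}\label{eq:admissible}
 J_{\mu,q}(\lambda)\le\frac c2|\Sigma^{1/2}\lambda|^2+o(|\lambda|^2),\qquad
 g_\cC(t)=\max_{(q,c)}\Bigl(1-\frac1q-ct^2\Bigr).
\end{equation}
For $k\in\mathbb Z^d$, let
\[
 B_k=\Sigma^{1/2}\bigl(k+[0,1)^d\bigr),\qquad \pi_k=e^{-|k|^2/2},\qquad
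 T_k=\E\bigl\|(\bar E_i\one_{B_k}(X_i))_i\bigr\|_{N,p}.
\]
Then $\E\|\bar E\|_{N,p}\le\sum_kT_k$, and $T_k\le\mu(B_k)^{1/p}$ by Jensen's inequality. Lemma~\ref{lem:tails} gives $\mu(B_k)\le\pi_ke^{o(|k|^2)}$.

The set $\Theta^\top B_k$ lies in a ball of fixed radius around $\lambda_k=\Theta^\top\Sigma^{1/2}k$, and $|\Sigma^{1/2}\lambda_k|\le H|k|$. Let $Z_k$ be the variable that Lemma~\ref{lem:local} attaches to this ball, so that $\bar E_i\le Z_k$ whenever $X_i\in B_k$. Lemmas~\ref{lem:local} and~\ref{lem:cell} show that, for every $\eps>0$ and every admissible pair,
\begin{equation}\label{eq:Tk}
 T_k\le C_\eps\,e^{(\eps+cH^2/2)|k|^2}\max\{\pi_k,N^{-1}\}^{1/p}\min\{\pi_k,N^{-1}\}^{1-1/q}.
\end{equation}

\emph{Summation.}
Write $|k|=uR_N$, so that $\pi_k=N^{-u^2}$. Optimizing \eqref{eq:Tk} by means of \eqref{eq:admissible} gives
\[
 T_k\le C_\eps N^{2\eps u^2}\times
 \begin{cases}N^{-u^2/p-g_\cC(Hu)},&u\le1,\\ N^{-1/p-u^2g_\cC(H)},&u\ge1.\end{cases}
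\]
In both cases the last factor is at most $N^{-\beta_\cC}$. There are $O(R_N^d)$ cells with $u^2\le2p$. The others satisfy $T_k\le Ce^{-|k|^2/(3p)}\le CN^{-1}e^{-|k|^2/(12p)}$, which sums to $O(N^{-1})$. As $\eps$ is arbitrary, $\E\|\bar E\|_{N,p}\le N^{-\beta_\cC+o(1)}$.

\emph{Below the threshold.}
Suppose that $c_\cC pH^2<1$ and use the pair $(2,c_\cC)$. If $u\le1$, or if $u>1$ and $p\ge2$, the last two factors in \eqref{eq:Tk} have product at most $\pi_k^{1/p}N^{-1/2}$. For small $\eps$ we obtain $T_k\le CN^{-1/2}e^{-c'|k|^2}$ with $c'>0$. If $p<2$, the cells with $u>1$ contribute at most $\sum_{u>1}\mu(B_k)^{1/p}\le N^{-1/p+o(1)}$. Hence $\E\|\bar E\|_{N,p}\le CN^{-1/2}$. Moreover, for every $u_0>0$ there is $c''>0$ with
\begin{equation}\label{eq:far}
 \sum_{|k|>u_0R_N}T_k\le CN^{-1/2-c''}.
\end{equation}

\emph{Removing the truncation.}
Empirical attention is a convex combination of the $X_j$, and $\nabla\psi_\mu$ grows at most linearly by Lemma~\ref{lem:tails}. Thus $E_i\le M:=C(1+\max_j|X_j|)$. For large $C'$, the Gaussian tails give $\E[M\one_{\{M>C'R_N\}}]\le C/N$. On $\{M\le C'R_N\}$ we have $E_i\le C'R_N\bar E_i$. This proves the first claim.

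For the second claim, \eqref{eq:far} absorbs the factor $C'R_N$ on the cells with $u>u_0$. On the remaining cells, $E_i=\bar E_i$ unless one of their $Z_k$ is at least $1$. By Lemma~\ref{lem:local}, this event has probability at most
\[
 \sum_{|k|\le u_0R_N}\E Z_k^2\le N^{-1+Cu_0^2+o(1)}.
\]
For small $u_0$, it therefore contributes $O(R_NN^{-3/4})$.
\end{proof}

\subsection{Post-Norm Transformer Stacks}

After the first normalization, all particles lie in a fixed ball. The next proposition follows the compact-support argument of \citet{mnm}. We keep the truncation in the first block, which is what allows heavier tails.

\begin{proposition}[Reduction to the First Block]\label{prop:reduction}
Consider a post-norm stack and a law $\mu$ such that
\begin{equation}\label{eq:domain}
 \int(1+|V_{1h}y|)\,e^{\ip x{\Theta_{1h}y}}\mu(dy)<\infty\qquad\text{for all }x\text{ and }h.
\end{equation}
Then $\cE_{N,p}\le C\bigl(\E\|\bar E\|_{N,p}+N^{-1/2}\bigr)$ for every $p\ge1$.
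\end{proposition}

\begin{proof}
Since $\Phi_1$ is bounded and Lipschitz, $\Delta_i^1\le C\bar E_i$. For $\ell\ge2$, both ensembles and $\mu_{\ell-1}$ are supported in a deterministic ball $B$. All softmax weights among $N$ points of $B$ are at most $C/N$. Lemma~\ref{lem:perturb} therefore gives
\[
 \Delta_i^\ell\le C\Bigl(\Delta_i^{\ell-1}+\|\Delta^{\ell-1}\|_{N,1}
 +\sup_{x\in B}|\fA_\ell(x;\tilde\mu^N_{\ell-1})-\fA_\ell(x;\mu_{\ell-1})|\Bigr).
\]
The supremum is bounded and involves i.i.d.\ keys. Its expectation is $O(N^{-1/2})$ by Lemma~\ref{lem:local} with $q=2$. Take $\|\cdot\|_{N,p}$ and expectations, and iterate.
\end{proof}

Condition \eqref{eq:domain} says only that the first attention map is defined.

\begin{theorem}[Ensemble Consistency]\label{thm:consistency}
For every post-norm stack, every $\mu$ satisfying \eqref{eq:domain} and every $p\ge1$, we have $\E W_p(\sT(\mu^N),\sT(\mu))\to0$.
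\end{theorem}

\begin{proof}
For $|x|\le r$, the integrands of head $h$ are continuous in $x$. They are dominated by
$(1+|V_{1h}y|)\sum_{\sigma\in\{\pm1\}^d}e^{r\ip\sigma{\Theta_{1h}y}}$,
which is integrable by \eqref{eq:domain}. By the uniform law of large numbers, the empirical numerators and denominators converge uniformly on $\{|x|\le r\}$, almost surely. The limiting denominators are continuous and positive. Hence $\limsup_N\E\|\bar E\|_{N,p}\le\mu(|x|>r)^{1/p}$. Letting $r\to\infty$ gives $\cE_{N,p}\to0$ by Proposition~\ref{prop:reduction}. The sampling term in \eqref{eq:split} tends to zero because $\mu_L$ has compact support.
\end{proof}

\begin{theorem}[Sharp Stack Limit]\label{thm:stack}
Fix $p\ge1$, a post-norm stack, $\cC\in\{\cS,\cR\}$ and $\mu\in\cC_\Sigma$. Then
\begin{gather}
 \cE_{N,p}\le C\omega_N,\qquad
 \omega_N=\begin{cases}N^{-1/2},&c_\cC pH^2<1,\\ N^{-\beta_\cC(p,H)+o(1)},&c_\cC pH^2\ge1,\end{cases}\notag\\
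 \E W_p\bigl(\sT(\mu^N),\sT(\mu)\bigr)\le C\bigl((\log N)\,\E W_p(\mu^N,\mu)+\omega_N\bigr).\label{eq:stackW}
\end{gather}
If $\mu$ is strongly sub-Gaussian, the factor $\log N$ can be omitted.
\end{theorem}

\begin{proof}
The first bound follows from Theorem~\ref{thm:layer} and Proposition~\ref{prop:reduction}. The rest follows from \eqref{eq:split} and Lemma~\ref{lem:oracle}.
\end{proof}

\begin{remark}[Relation to \eqref{eq:source}]
The hypotheses of \citet{mnm} include strong sub-Gaussianity and imply one of two tail conditions. Either $\mu\in\cP_{\alpha,\tau}$ with $\alpha>2$, or $\mu\in\cP_{2,\tau}$ with $2p\|\Theta_{1h}\|<1/\tau$ for every head. By Remark~\ref{rem:examples}, both give $\mu\in\cS_\Sigma$ with $H<1/(4p)$. Theorem~\ref{thm:stack} thus contains \eqref{eq:source}. For a standard Gaussian input it gives \eqref{eq:source} whenever $\max_h\|\Theta_{1h}\|<p^{-1/2}$, in every dimension.

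The bound \eqref{eq:stackW} also holds if blocks $2,\dots,L$ include the cross-attention blocks admitted in that paper. Those blocks are shown there to be $W_p$-Lipschitz on laws supported in a fixed ball, so it suffices to apply \eqref{eq:stackW} with $L=1$.
\end{remark}

\begin{remark}[Sliced distances]
The sliced distance satisfies $\mathrm{SW}_p\le W_p$, so \eqref{eq:split} also holds for $\mathrm{SW}_p$. Below the threshold, the sliced error of the network is therefore that of i.i.d.\ sampling from $\sT(\mu)$, up to $O(N^{-1/2})$. For $p=1$, the sampling error is itself $O(N^{-1/2})$, because $W_1$ on a bounded interval is the $L^1$ distance between distribution functions. This proves the $\mathrm{SW}_1$ analogue of the dimension-independent $\mathrm{SW}_2$ rate that \citet{mnm} observe numerically.
\end{remark}

\subsection{Tails Heavier than Gaussian}

\begin{theorem}[Subpolynomial Rate]\label{thm:heavy}
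Fix $p\ge1$, $1<\alpha<2$, $\mu\in\cP_{\alpha,\tau}$ and a post-norm stack with $\theta=\max_h\|\Theta_{1h}\|>0$. Then both $\cE_{N,p}$ and $\E W_p(\sT(\mu^N),\sT(\mu))$ are at most
\begin{equation}\label{eq:heavy}
 \exp\Bigl(-(1+o(1))\frac{(\log N)^{\alpha-1}}{p\,\tau^2\theta^\alpha}\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
Let $s=\alpha/(\alpha-1)$. For every $\tau'>\tau$ we have $\E e^{|X|^\alpha/\tau'}<\infty$, and Young's inequality gives
\[
 \alpha|\lambda||y|\le|y|^\alpha/\tau'+(\alpha-1)(\tau')^{s-1}|\lambda|^s.
\]
So \eqref{eq:domain} holds. Moreover, the constant of Lemma~\ref{lem:local} with $q=\alpha$ satisfies $\log K_\alpha\le(1+o(1))\tau^{s-1}|\lambda_0|^s/s$ as $|\lambda_0|\to\infty$.

Fix $\eps\in(0,1)$ and define $r$ by $\tau^{s-1}(\theta r)^s=(1-\eps)\log N$. Cover $\{|\lambda|\le\theta r\}$ by $O(r^d)$ unit balls with centers in that set. For each ball, Lemma~\ref{lem:local} gives $\E Z\le2K_\alpha N^{-1/s}\le N^{-\eps/s+o(1)}$. Using $\bar E_i\le1$ when $|X_i|>r$, we get
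\[
 \E\|\bar E\|_{N,p}\le N^{-\eps/s+o(1)}+2e^{-r^\alpha/(p\tau)},\qquad
 r^\alpha=\frac{((1-\eps)\log N)^{\alpha-1}}{\tau\theta^\alpha}.
\]
Negative powers of $N$ are negligible against \eqref{eq:heavy}. Apply Proposition~\ref{prop:reduction} and let $\eps\to0$. The sampling term in \eqref{eq:split} is also negligible, since it decays polynomially for compactly supported laws \citep[Theorem~1]{fournier}.
\end{proof}

\subsection{Extension to Stacks without Normalization}

If $\Phi_\ell$ is unbounded, an inaccurate particle in the tail can become a dominant key in the next layer. Every layer then has its own horizon. Let $\mu\in\cS_{a^2I}$, and choose $b_\ell>0$ with $|\Phi_\ell(z)|\le b_\ell|z|+C$; any Lipschitz bound will do. Starting from $a_0=a$ and $\gamma_0=1$, define
\begin{equation}\label{eq:horizons}
 H_\ell=a_{\ell-1}^2\max_h\|\Theta_{\ell h}\|,\quad
 a_\ell=b_\ell a_{\ell-1}\Bigl(1+4H_\ell\sum_h\|V_{\ell h}\|\Bigr),\quad
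 \gamma_\ell=\frac{\gamma_{\ell-1}}{\max\{1,4H_\ell^2\}}.
\end{equation}

\begin{theorem}[Unnormalized Stack Limit]\label{thm:deep}
Fix $p\ge1$, any stack and $\mu\in\cS_{a^2I}$. Put $\beta_*=\min\{\gamma_{L-1}/2,\gamma_L/p\}$. Then $\cE_{N,p}\le N^{-\beta_*+o(1)}$, and
\[
 \E W_p\bigl(\sT(\mu^N),\sT(\mu)\bigr)\le C(\log N)^L\,\E W_p(\mu^N,\mu)+N^{-\beta_*+o(1)}.
\]
\end{theorem}

\begin{proof}
The second bound follows from the first by \eqref{eq:split} and Lemma~\ref{lem:oracle}. Put $r_i=|X_i|/a$. Since $\beta_*$ is continuous in $a$, we may enlarge $a$ slightly and assume, by Lemma~\ref{lem:tails}, that $\E e^{r_1^2/2}<\infty$. Let $\Omega_N$ be the event on which
\begin{equation}\label{eq:good}
 \max_je^{r_j^2/4}\le N,\qquad
 \frac1N\sum_j\min\{N,e^{r_j^2/2}\}\le\log N,\qquad
 \frac1N\sum_jr_j\le\E r_1+1.
\end{equation}
Then $\bbP(\Omega_N^c)\le C/N$. For the first and third conditions, use the Markov and Chebyshev inequalities. The middle quantity has bounded mean and is a sum of independent $[0,1]$-valued variables, so its exponential has bounded expectation.

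Always $\max_i\Delta_i^L\le C(1+\max_jr_j)$, because empirical attention takes convex combinations and $F_L$ grows at most linearly. By Cauchy--Schwarz, $\Omega_N^c$ contributes at most $N^{-1/2+o(1)}$. From now on we work on $\Omega_N$. All $o(\cdot)$ terms are deterministic and uniform in the particle indices.

\emph{Growth of the particles.}
We show by induction that
\begin{equation}\label{eq:growth}
 |F_\ell(x)|\le a_\ell|x|/a+C,\qquad |x_i^\ell|\le a_\ell r_i+o(R_N).
\end{equation}
Assume this at level $\ell-1$. The first bound and $\E e^{r_1^2/2}<\infty$ imply
\begin{equation}\label{eq:psil}
 \psi_{\mu_{\ell-1}}(\lambda)\le\tfrac12a_{\ell-1}^2|\lambda|^2+C(1+|\lambda|).
\end{equation}
By \eqref{eq:convex}, $|\nabla\psi_{\mu_{\ell-1}}(\lambda)|\le2a_{\ell-1}^2|\lambda|+C$. This gives the first bound at level $\ell$.

Now take any configuration with $|y_j|\le a_{\ell-1}r_j+o(R_N)$. In each head of layer $\ell$, its scores have absolute value at most $H_\ell r_ir_j+o(\log N)$. By Jensen's inequality and the third condition in \eqref{eq:good}, every softmax denominator is at least $N^{1-o(1)}$. The weight that query $i$ gives to key $j$ therefore satisfies
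\begin{equation}\label{eq:weights}
 w_{ij}\le N^{-1+o(1)}e^{H_\ell r_ir_j}\le N^{-1+o(1)}e^{H_\ell^2r_i^2}\,e^{r_j^2/4}.
\end{equation}
If $r_j>4H_\ell r_i+\eps R_N$, then $e^{H_\ell r_ir_j}\le N^{-\eps^2/2}e^{r_j^2/4}$. By the first two conditions in \eqref{eq:good}, such keys have total weight at most $N^{-\eps^2/2+o(1)}$. As $\eps>0$ is arbitrary, $\sum_jw_{ij}r_j\le4H_\ell r_i+o(R_N)$. This gives the second bound in \eqref{eq:growth}.

\emph{New sampling error.}
The oracle tilts $\Theta_{\ell h}^\top\tilde x_i^{\ell-1}$ lie in a ball of radius $CR_N$. Cover it by $O(R_N^d)$ unit balls with centers $\lambda_k$. Let $Z_k$ be the variables of Lemma~\ref{lem:local} for the oracle keys, and set
\[
 Y_\ell=\sum_ke^{-a_{\ell-1}^2|\lambda_k|^2}Z_k.
\]
By \eqref{eq:psil} and Lemma~\ref{lem:local} with $q=2$, we have $\E Y_\ell\le N^{-1/2+o(1)}$. A ball containing a tilt of particle $i$ has $a_{\ell-1}|\lambda_k|\le H_\ell r_i+C$. All attention outputs are $O(R_N)$, so the truncation costs a factor $N^{o(1)}$, and
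\[
 |\fA_\ell(\tilde x_i^{\ell-1};\tilde\mu_{\ell-1}^N)-\fA_\ell(\tilde x_i^{\ell-1};\mu_{\ell-1})|
 \le N^{o(1)}e^{H_\ell^2r_i^2}Y_\ell .
\]

\emph{Propagation.}
Define
\[
 S_\ell=\frac1N\sum_je^{r_j^2/4}\Delta_j^\ell,\qquad U_\ell=S_{\ell-1}+Y_\ell.
\]
The bound \eqref{eq:weights} holds along the segment between the computed and oracle configurations. Lemma~\ref{lem:perturb} and $\Delta_i^\ell\le CR_N$ then give
\begin{equation}\label{eq:recursion}
 \Delta_i^\ell\le N^{o(1)}\bigl(\Delta_i^{\ell-1}+m_i^\ell\bigr),\qquad
 m_i^\ell=\min\{1,e^{H_\ell^2r_i^2}U_\ell\}.
\end{equation}
For $\kappa\in(0,1]$ we have $\min\{1,t\}\le\min\{1,t^\kappa\}$. The choice $\kappa=\gamma_\ell/\gamma_{\ell-1}$ yields $m_i^\ell\le e^{r_i^2/4}U_\ell^\kappa$. Use this bound when $r_i\le R_N$, and $m_i^\ell\le1$ otherwise. With \eqref{eq:good}, we obtain
\[
 S_\ell\le N^{o(1)}\Bigl(S_{\ell-1}+U_\ell^{\gamma_\ell/\gamma_{\ell-1}}+\frac1N\sum_{r_j>R_N}e^{r_j^2/4}\Bigr).
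\]
The last term has expectation at most $N^{-1/2}\E e^{r_1^2/2}$. Since $S_0=0$, induction and Jensen's inequality give
\[
 \E[\one_{\Omega_N}S_\ell]\le N^{-\gamma_\ell/2+o(1)},\qquad
 \E[\one_{\Omega_N}U_\ell]\le N^{-\gamma_{\ell-1}/2+o(1)}.
\]

Finally, take $\kappa=1/\max\{1,2pH_\ell^2\}$. Then
\[
 (m_i^\ell)^p\le\min\{1,e^{r_i^2/2}U_\ell^{\kappa p}\}\le(U_\ell^{\kappa p}+N^{-1})\min\{N,e^{r_i^2/2}\}.
\]
By \eqref{eq:good} and Jensen's inequality,
\[
 \E[\one_{\Omega_N}\|m^\ell\|_{N,p}]\le N^{o(1)}\bigl(N^{-\kappa\gamma_{\ell-1}/2}+N^{-1/p}\bigr).
\]
Here $\kappa\gamma_{\ell-1}/2\ge\min\{\gamma_{\ell-1}/2,\gamma_\ell/p\}\ge\beta_*$ and $1/p\ge\beta_*$. Iterating \eqref{eq:recursion} completes the proof.
\end{proof}

\section{Optimality of the Rates}\label{sec:lower}

Every example in this section has $\sT(\mu)=\delta_0$. Consequently $\E W_p(\sT(\mu^N),\sT(\mu))=\cE_{N,p}$, and the lower bounds apply to the Wasserstein error itself. The network and the law never depend on $N$.

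The extremal laws have widely spaced atoms. Fix $\alpha\in(1,2]$ and $\tau>0$, and put $\varphi(z)=|z|^\alpha/\tau$. For a positive sequence with $z_{k+1}/z_k\to\infty$, let $\Lambda(z_k)$ be the law with mass $e^{-\varphi(z_k)-z_k}$ at each of $\pm z_k$, $k\ge k_0$, and the remaining mass at $0$. We take $k_0$ so large that the atoms are at least $1$ apart and $\int z^2e^{\varphi(z)}\,d\Lambda\le1/4$. Lemma~\ref{lem:lacunary} collects the properties of these laws.

\subsection{Post-Norm Lower Bounds}

\begin{theorem}[Sharpness for Post-Norm Stacks]\label{thm:lower}
Fix $p\ge1$ and $\theta>0$. In each case below, there are a single-head post-norm block on $\R^4$ with $\|\Theta\|=\theta$ and a law $\mu$ supported on a plane, such that $\sT(\mu)=\delta_0$ and the following holds.
\begin{enumerate}
\item The law is standard Gaussian on the plane, so $\mu\in\mathcal{SSG}_1\subset\cR_I$, and $\cE_{N,p}=N^{-\beta_\cR(p,\theta)+o(1)}$.
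\item The law is in $\mathcal{SG}_1\subset\cS_I$, and $\cE_{N,p}=N^{-\beta_\cS(p,\theta)+o(1)}$ along a subsequence.
\item For given $1<\alpha<2$ and $\tau>0$, the law is in $\cP_{\alpha,\tau}$, and $\cE_{N,p}$ equals \eqref{eq:heavy} along a subsequence.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds were proved in Section~\ref{sec:upper}.

\emph{The block.}
Use coordinates in an orthonormal basis $\mathbf v_1,\mathbf v_2,\mathbf v_3$ of $\one^\perp\subset\R^4$. On this hyperplane, layer normalization with unit gain, zero shift and $\epsilon=1$ is $\LN(z)=z/\sqrt{1+|z|^2/4}$. Its Jacobian is symmetric, with eigenvalues at least $(1+|z|^2/4)^{-3/2}$. Integrating along the segment from $z$ to $z'$ gives
\begin{equation}\label{eq:LN}
 |\LN(z)-\LN(z')|\ge c\,(1+|z|)^{-3}\min\{1,|z-z'|\}.
\end{equation}

Let $X=(\xi,\eta,0)$ with $\xi$ and $\eta$ independent. Both are standard Gaussian, or both have laws of the form $\Lambda$. Set $\Theta=\theta\mathbf v_1\mathbf v_2^\top$ and $V=\mathbf v_3\mathbf v_2^\top$. Let $\psi$ and $\psi_N$ be the population and empirical cumulant generating functions of $\eta$. After the residual connection, particle $i$ is at $z_i=(\xi_i,\eta_i,\psi_N'(\theta\xi_i))$, while the population lies on
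\[
 \Gamma=\{(x,y,\psi'(\theta x)):x\in\operatorname{supp}\xi,\ y\in\R\}.
\]
Define the Lipschitz feed-forward map by $z+f(z)=\operatorname{dist}(z,\LN(\Gamma))\,\mathbf v_1$. Then $\sT(\mu)=\delta_0$.

The set $\Gamma$ is either a plane or a union of lines whose first coordinates are at least $1$ apart. In both cases $\operatorname{dist}(z_i,\Gamma)\ge c\bar E_i$. By \eqref{eq:LN}, we have $|x_i^1|\ge c(\log N)^{-3}\bar E_i$ whenever $|\xi_i|$ and $\max_j|\eta_j|$ are at most $\log N$. The condition on the $\eta_j$ holds with probability tending to one.

\emph{A common lower bound.}
Let $B\subset[0,\log N]$ satisfy $N\bbP(\xi\in B)\ge1$. Suppose that the hypothesis of Lemma~\ref{lem:anti} holds, with the same $b$ and $\pi$, for all $\lambda\in\theta B$. Condition on the $\xi_i$, which are independent of the keys. For large $N$, each $i$ with $\xi_i\in B$ then satisfies
\[
 \E\bigl[|x_i^1|\bigm|\xi_1,\dots,\xi_N\bigr]\ge c(\log N)^{-3}\min\{1,b\sqrt{\pi/N}\}.
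\]
By the Paley--Zygmund inequality, there are at least $N\bbP(\xi\in B)/2$ such indices with probability at least $1/8$. Conditional Jensen's inequality for $\|\cdot\|_{N,p}$ yields
\begin{equation}\label{eq:master}
 \cE_{N,p}\ge c(\log N)^{-3}\,\bbP(\xi\in B)^{1/p}\min\{1,b\sqrt{\pi/N}\}.
\end{equation}

\emph{Part 1.}
Fix $0<u<\min\{1,1/\theta\}$, put $t=\theta u$, and fix $v\in(t,1)$. The set $B=[uR_N,uR_N+1]$ has probability $N^{-u^2+o(1)}$. Here $\psi(\lambda)=\lambda^2/2$. The event $\{\eta\ge vR_N\}$ verifies the hypothesis of Lemma~\ref{lem:anti} with $\pi=N^{-v^2+o(1)}$ and $b=N^{2tv-t^2+o(1)}$. Thus \eqref{eq:master} has exponent
\[
 \frac{u^2}p+\Bigl(\frac{1+v^2}2-2tv+t^2\Bigr).
\]
The infimum of the bracket over $v\in(t,1)$ is $g_\cR(t)$. The infimum over $u$ is then $\beta_\cR(p,\theta)$, because $g_\cR$ is continuous and vanishes on $[1,\infty)$.

\emph{Parts 2 and 3.}
In part 2, take $\alpha=\tau=2$. We may assume there that $2p\theta^2>1$, since otherwise part 1 gives the exponent $1/2$.

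Let $\eta\sim\Lambda(y_k)$ with $y_k=k!$. Take $\lambda_k\sim\varphi(y_k)/y_k$ from Lemma~\ref{lem:lacunary}, and let $\xi\sim\Lambda(\lambda_k/\theta)$. By that lemma, $\mu$ lies in the stated class. The masses $\pi_k=\bbP(\eta=y_k)$ and $\pi_k'=\bbP(\xi=\lambda_k/\theta)$ satisfy
\[
 \log\frac1{\pi_k}\sim\varphi(y_k),\qquad
 \log\frac1{\pi_k'}\sim\frac{\varphi(y_k)^{\alpha-1}}{\tau^2\theta^\alpha}.
\]
Choose $N=\lceil C_0/\min\{\pi_k,\pi_k'\}\rceil$, with $C_0$ from Lemma~\ref{lem:anti}, and $B=\{\lambda_k/\theta\}$. The event $\{\eta=y_k\}$ verifies the hypothesis of that lemma with $\pi=\pi_k$ and $b=1/(2\pi_k)$. Hence
\[
 \cE_{N,p}\ge c(\log N)^{-3}(\pi_k')^{1/p}(N\pi_k)^{-1/2}.
\]
If $\alpha<2$, then $N\pi_k$ is bounded and $\log N\sim\varphi(y_k)$. This proves part 3. If $\alpha=2$ and $\theta\ge1/2$, then $\pi_k=N^{-1+o(1)}$ and $\pi_k'=N^{-1/(4\theta^2)+o(1)}$, so the exponent is $1/(4p\theta^2)$. If $\alpha=2$ and $\theta<1/2$, then $\pi_k'=N^{-1+o(1)}$ and $\pi_k=N^{-4\theta^2+o(1)}$, so the exponent is $1/p+1/2-2\theta^2$.

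In the last two cases, the exponent is the value of the objective in \eqref{eq:beta} at $u=\min\{1,1/(2\theta)\}$. This point is the minimizer when $2p\theta^2>1$.
\end{proof}

\begin{remark}[Failure of \eqref{eq:source}]
For the planar Gaussian, $\E W_2(\mu^N,\mu)\le CN^{-1/2}\log N$ \citep{ledoux}. Part 1 therefore contradicts \eqref{eq:source} whenever $1\le p\le2$ and $pH^2>1$, although the input is strongly sub-Gaussian. Planar laws with a third moment satisfy $\E W_1(\mu^N,\mu)\le CN^{-1/2}\log N$ \citep[Theorem~1]{fournier}. For $p=1$, part 2 thus contradicts \eqref{eq:source} as soon as $2H^2>1$.
\end{remark}

\subsection{Loss of Exponent with Depth}

\begin{theorem}[Sharpness without Normalization]\label{thm:deeplower}
Fix $p\ge1$, numbers $H_1,\dots,H_L>1/2$ and $\eps'>0$. There are a law $\mu\in\mathcal{SG}_1$ on $\R^{L+2}$ and a stack with these horizons in \eqref{eq:horizons}, such that $\sT(\mu)=\delta_0$ and, for infinitely many $N$,
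\[
 \cE_{N,p}\ge N^{-\gamma_L/p-\eps'},\qquad \gamma_L=\prod_{\ell=1}^L(2H_\ell)^{-2}.
\]
Hence $\beta_*$ is optimal if also $2pH_L^2\ge1$, which is automatic for $p\ge2$.
\end{theorem}

\begin{proof}
Fix a small $\eps>0$. Starting from $a_0=t_0=1$, set
\[
 a_\ell=a_{\ell-1}(1+4\eps H_\ell),\qquad
 \theta_\ell=\frac{H_\ell}{a_{\ell-1}^2},\qquad
 t_\ell=\frac{(1+\eps)t_{\ell-1}}{2\theta_\ell}.
\]
For small $\eps$, we have $t_\ell<1$ for all $\ell\ge1$, and $t_L^2<\gamma_L+\eps'$.

A token is $(\xi_0,\dots,\xi_L,z)$. Initially $z=0$, and the $\xi_\ell\sim\Lambda(t_\ell k!)$ are independent, with $\alpha=\tau=2$. Block $\ell$ has one head with score $\theta_\ell\xi_\ell\xi'_{\ell-1}$, where primes denote key coordinates. Its value is added to the $z$ coordinate, and equals $\eps\xi_0'$ for $\ell=1$ and $\eps z'$ for $\ell\ge2$. The map $\Phi_1$ replaces $z$ by $\min\{1,\operatorname{dist}((\xi_1,z),\Gamma)\}$, where
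\[
 \Gamma=\{(x,\eps\psi_{\xi_0}'(\theta_1x)):x\in\operatorname{supp}\xi_1\}.
\]
The other $\Phi_\ell$ are the identity. Finally, compose $\Phi_L$ with the projection onto the $z$ axis. With $b_\ell=1$, the horizons are the given $H_\ell$. After each block, $z=0$ for the population and $z\ge0$ for every computed particle.

Take $N=\lfloor e^{(k!)^2/2}\rfloor$, and say that a particle has \emph{level} $\ell$ if $\xi_\ell=t_\ell k!$. By a union bound and Chebyshev's inequality, the following hold with probability tending to one. All particles have $\xi_0\le(k-1)!$. For each $\ell\ge1$, all particles have $\xi_\ell\le t_\ell k!$, and a fraction $N^{-t_\ell^2+o(1)}$ of them has level $\ell$. We work on this event, with $k$ large.

In block 1, a particle of level 1 applies the tilt $(1+\eps)k!/2$. The population mean under this tilt is at least $k!/2$ by Lemma~\ref{lem:lacunary}, while the empirical mean is at most $(k-1)!$. Such a particle therefore leaves the block with $z=1$.

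In block $\ell\ge2$, a particle of level $\ell$ applies the tilt $(1+\eps)t_{\ell-1}k!/2$. The keys of level $\ell-1$ contribute $N^{1+\eps t_{\ell-1}^2+o(1)}$ to its softmax denominator. All other keys have $\xi'_{\ell-1}\le t_{\ell-1}(k-1)!$ and contribute at most $N^{1+o(1)}$. So at least half of the weight falls on level $\ell-1$.

By induction, the particles of level $\ell$ leave block $\ell$ with $z\ge(\eps/2)^{\ell-1}$. Hence $\cE_{N,p}\ge N^{-t_L^2/p+o(1)}$.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

Post-norm transformers are MNMs on their whole domain. The worst-case exponent of their attention error is set by the first block alone. Regularity of the tilts, rather than being needed for convergence, improves this exponent by a factor that tends to four as $H$ grows. Without normalization, each layer with large scores can divide the exponent by $4H_\ell^2$.

\subsection{Limitations}

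Optimality is meant over the stated classes of laws and of networks with Lipschitz feed-forward maps. A particular network may converge faster, and the non-Gaussian lower bounds hold along subsequences. We do not identify the $N^{o(1)}$ factors or decide whether the logarithm in \eqref{eq:stackW} is needed. The exponents do not depend on the dimension, but the constants do. Grouped evaluation and stacks that begin with cross-attention are not treated.

\subsection{Future Work}

It remains to find the exact order at $c_\cC pH^2=1$, and the optimal exponent without normalization outside the range of Theorem~\ref{thm:deeplower}. Uniformity over a distribution of input laws would also be useful for bounding training objectives.

\appendix

\section{Supporting Estimates}\label{app}

\subsection{Empirical Key Estimates}

If $\psi_\nu$ is finite everywhere, convexity gives
\begin{equation}\label{eq:convex}
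 |\nabla\psi_\nu(\lambda)|\le\sup_{|z|=1+|\lambda|}\frac{\psi_\nu(\lambda+z)-\psi_\nu(\lambda)}{1+|\lambda|}.
\end{equation}

\begin{lemma}[Uniform Bound on a Ball of Tilts]\label{lem:local}
Suppose that $\psi_\nu(\lambda)\le C(1+|\lambda|^s)$ for some $s\ge2$, and fix $\rho\ge1$. Let $\nu^N$ be the empirical measure of $N$ i.i.d.\ samples from $\nu$. For every $\lambda_0$, there is a deterministic map $\zeta$ from $\R^d$ to a separable Hilbert space such that
\[
 \sup_{|\lambda-\lambda_0|\le\rho}\min\{1,|\nabla\psi_{\nu^N}(\lambda)-\nabla\psi_\nu(\lambda)|\}
 \le Z:=\Bigl\|\int\zeta\,d(\nu^N-\nu)\Bigr\|.
\]
For $q\in[1,2]$, the norm $K_q=\|\zeta\|_{L^q(\nu)}$ satisfies
\[
 (\E Z^q)^{1/q}\le2K_qN^{1/q-1},\qquad
 \log K_q\le J_{\nu,q}(\lambda_0)+C(1+|\lambda_0|^{s-1}),
\]
with $C$ independent of $\lambda_0$, $q$ and $N$.
\end{lemma}

\usage{This lemma enters all the rate estimates of Section~\ref{sec:upper}.}

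\begin{proof}
Let $G=1+\sup\{|\nabla\psi_\nu(\lambda)|:|\lambda|\le2|\lambda_0|+4\rho\sqrt d\}$. By \eqref{eq:convex}, $G\le C(1+|\lambda_0|^{s-1})$. In the Hilbert space $\bigoplus_{n\ge0}(\R^d)^{\otimes n}$, set
\[
 \chi(y)=\bigl((2\rho)^ny^{\otimes n}/n!\bigr)_n,\qquad v(z)=\bigl((2\rho)^{-n}z^{\otimes n}\bigr)_n.
\]
Then $\ip{\chi(y)}{v(z)}=e^{\ip yz}$ and $\|\chi(y)\|\le e^{2\rho|y|}$. For $|z|\le\rho$, both $v(z)$ and its derivative have norm at most $2$.

Write $M=e^{\psi_\nu}$, $M_N=e^{\psi_{\nu^N}}$ and $A=\|\int e^{\ip{\lambda_0}y}\chi(y)\,(\nu^N-\nu)(dy)\|$. On the ball of tilts,
\[
 |M_N-M|\le2A,\qquad|\nabla M_N-\nabla M|\le2A,\qquad M\ge e^{\psi_\nu(\lambda_0)-\rho G}.
\]
Where $M_N\ge M/2$, the identity
\[
 \nabla\psi_{\nu^N}-\nabla\psi_\nu=\frac{(\nabla M_N-\nabla M)-(M_N-M)\nabla\psi_\nu}{M_N}
\]
bounds the error by $4GA/M$. Where $M_N<M/2$, we have $1\le4A/M$. The first claim thus holds with
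\[
 \zeta(y)=4Ge^{\rho G}\,e^{\ip{\lambda_0}y-\psi_\nu(\lambda_0)}\chi(y).
\]
Since $e^{2\rho|y|}\le\sum_{\sigma\in\{\pm1\}^d}e^{2\rho\ip\sigma y}$, Minkowski's inequality gives
\[
 K_q\le4Ge^{\rho G}\sum_\sigma e^{\psi_\nu(q\lambda_0+2q\rho\sigma)/q-\psi_\nu(\lambda_0)}\le e^{J_{\nu,q}(\lambda_0)+CG}.
\]
Finally, let $\zeta_j$ be the values of $\zeta$ at the samples, and let $\sigma_j$ be independent random signs. Symmetrization and Jensen's inequality give
\[
 \E(NZ)^q\le2^q\,\E\Bigl\|\sum_j\sigma_j\zeta_j\Bigr\|^q
 \le2^q\,\E\Bigl(\sum_j\|\zeta_j\|^2\Bigr)^{q/2}\le2^qNK_q^q.\qedhere
\]
\end{proof}

\begin{lemma}[Cell Estimate]\label{lem:cell}
In the setting of Lemma~\ref{lem:local}, let $B$ be a Borel set with $\nu(B)\le\pi$. Let $n$ be the number of samples in $B$. For $p\ge1$ and $q\in[1,2]$,
\[
 \E\bigl[(n/N)^{1/p}Z\bigr]\le4K_q\max\{\pi,N^{-1}\}^{1/p}\min\{\pi,N^{-1}\}^{1-1/q}.
\]
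\end{lemma}

\usage{In Theorem~\ref{thm:layer}, this handles the dependence between queries and keys. No separate condition on the diagonal scores is needed.}

\begin{proof}
Put $m=N\pi$ and $\kappa=K_qN^{1/q-1}$. Let $Y_1$ be the first sample, and let $Z'=N^{-1}\|\sum_{j\ge2}(\zeta_j-\E\zeta_j)\|$. Then $Z'$ is independent of $Y_1$, $\E Z'\le2\kappa$, and $Z\le Z'+(\|\zeta_1\|+K_1)/N$. Exchangeability and H\"older's inequality give
\[
 \E[nZ]=N\,\E[\one_B(Y_1)Z]\le2m\kappa+2\pi^{1-1/q}K_q=2\kappa(m+m^{1-1/q}).
\]
If $m\ge1$, then $\E[n^{1/p}Z]\le(\E[nZ])^{1/p}(\E Z)^{1-1/p}\le4\kappa m^{1/p}$. If $m\le1$, then $\E[n^{1/p}Z]\le\E[nZ]\le4\kappa m^{1-1/q}$. Divide by $N^{1/p}$.
\end{proof}

\subsection{Growth and Stability}

\begin{lemma}[Tails and Tilted Moments]\label{lem:tails}
Let $X\sim\mu\in\cS_\Sigma$ and $B_k=\Sigma^{1/2}(k+[0,1)^d)$. Then $\mu(B_k)\le e^{-|k|^2/2+o(|k|^2)}$, and $\E e^{t|\Sigma^{-1/2}X|^2/2}<\infty$ for all $t<1$. Moreover,
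\[
 |\nabla\psi_\mu(\lambda)|^2+\|\nabla^2\psi_\mu(\lambda)\|\le C(1+|\lambda|^2).
\]
\end{lemma}

\usage{Needed for Theorems~\ref{thm:layer} and~\ref{thm:deep} and Lemma~\ref{lem:oracle}. Linear growth of attention on sub-Gaussian laws is also proved by \citet{cole}.}

\begin{proof}
For $\lambda=\Sigma^{-1/2}k$, we have $\ip\lambda x\ge|k|^2-\sqrt d\,|k|$ on $B_k$. Chernoff's bound gives the first claim, and summing over $k$ gives the second. Let $\E_\lambda$ denote expectation under the tilt by $\lambda$. For small $c>0$, the Jensen and Cauchy--Schwarz inequalities give
\[
 e^{c\E_\lambda|X|^2}\le\E_\lambda e^{c|X|^2}\le(\E e^{2c|X|^2})^{1/2}e^{J_{\mu,2}(\lambda)}\le e^{C(1+|\lambda|^2)}.
\]
The gradient and Hessian of $\psi_\mu$ are the tilted mean and covariance, so the last claim follows.
\end{proof}

\begin{lemma}[Oracle Sampling Error]\label{lem:oracle}
Every stack is defined at every $\mu\in\cS_\Sigma$. The map $F_L$ grows at most linearly, and
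\[
 \E W_p(\tilde\mu_L^N,\mu_L)\le C(\log N)^m\,\E W_p(\mu^N,\mu)+C/N
\]
with $m=L$. For a post-norm stack one may take $m=1$, and $m=0$ if in addition $\mu$ is strongly sub-Gaussian.
\end{lemma}

\usage{This turns \eqref{eq:split} into the Wasserstein bounds of Theorems~\ref{thm:stack} and~\ref{thm:deep}.}

\begin{proof}
By Lemma~\ref{lem:tails}, $\fB_1(\cdot;\mu)$ grows at most linearly and is $Cr^2$-Lipschitz on the ball of radius $r\ge1$. Thus $\mu_1\in\cS_{\Sigma'}$ for some $\Sigma'$, and we may iterate. It follows that $F_L$ grows at most linearly and is $Cr^{2m}$-Lipschitz on that ball, with $m=L$. In a post-norm stack, the later blocks act on a fixed ball, which gives $m=1$. If also $\nabla^2\psi_\mu$ is bounded, then $m=0$.

Let $P$ be the projection onto the ball of radius $C'R_N$. Then $F_L\circ P$ is globally $C(\log N)^m$-Lipschitz. For large $C'$, we have $\|F_L-F_L\circ P\|_{L^p(\mu)}\le C/N$. Replacing $F_L$ by $F_L\circ P$ in both pushforwards changes the expected distance by at most twice this norm.
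\end{proof}

\begin{lemma}[Perturbation of an Ensemble]\label{lem:perturb}
Let $x,y_1,\dots,y_N$ and $x',y_1',\dots,y_N'$ have norm at most $R$. Let $\rho$ and $\rho'$ be the empirical measures of the two families of keys. Suppose that, along the segment joining the two configurations, key $j$ has softmax weight at most $\bar w_j$ in every head. Then
\[
 |\fA_\ell(x;\rho)-\fA_\ell(x';\rho')|\le C(1+R^2)\Bigl(|x-x'|+\sum_j\bar w_j|y_j-y_j'|\Bigr).
\]
\end{lemma}

\usage{This propagates errors in Proposition~\ref{prop:reduction} and Theorem~\ref{thm:deep}.}

\begin{proof}
Consider one head with $V=I$, scores $s_j$ and output $A=\sum_jw_jy_j$. Along the segment,
\[
 \dot A=\sum_jw_j\dot y_j+\sum_jw_j\dot s_j(y_j-A).
\]
Here $|\dot s_j|\le\|\Theta\|R(|x-x'|+|y_j-y_j'|)$ and $|y_j-A|\le2R$. Integrate and sum over the heads.
\end{proof}

\subsection{Estimates for the Lower Bounds}

For a real random variable, let $Q(W,l)=\sup_x\bbP(x\le W\le x+l)$. The Kolmogorov--Rogozin inequality \citep{esseen} provides an absolute constant $C_*\ge1$ such that, for i.i.d.\ $W_j$ and $0<l\le l'$,
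\[
 Q\Bigl(\sum_{j=1}^NW_j,\,l'\Bigr)\le\frac{C_*\,l'}{l\sqrt{N(1-Q(W_1,l))}}.
\]

\begin{lemma}[Anti-Concentration]\label{lem:anti}
Let $\eta$ be symmetric, with finite cumulant generating function $\psi$. Let $\psi_N$ be the empirical version from $N$ i.i.d.\ samples. Suppose that $\lambda\ge0$, $b>0$ and
\[
 \bbP\bigl((\eta-\psi'(\lambda))e^{\lambda\eta-\psi(\lambda)}\ge b\bigr)\ge\pi,\qquad N\pi\ge C_0:=16C_*^2.
\]
Then $|\psi_N'(\lambda)-\psi'(\lambda)|\ge b\sqrt{\pi/N}/(64C_*)$ with probability at least $1/2$.
\end{lemma}

\usage{This gives \eqref{eq:master}.}

\begin{proof}
Put $D_j=e^{\lambda\eta_j-\psi(\lambda)}$ and $W_j=(\eta_j-\psi'(\lambda))D_j$. The error equals $\sum_jW_j/\sum_jD_j$. Since $\psi'(\lambda)\ge0$, symmetry gives $\bbP(W_1\le0)\ge1/2$, and hence $\pi\le1/2$. An interval of length $b/2$ misses $(-\infty,0]$ or $[b,\infty)$, so $Q(W_1,b/2)\le1-\pi$.

Apply the inequality above with $l=b/2$ and $l'=b\sqrt{N\pi}/(8C_*)\ge l$. It gives $|\sum_jW_j|>l'/2$ with probability at least $3/4$. By Markov's inequality, $\sum_jD_j\le4N$ with probability at least $3/4$.
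\end{proof}

\begin{lemma}[Laws with Widely Spaced Atoms]\label{lem:lacunary}
A product of two laws of the form $\Lambda$ lies in $\cP_{\alpha,\tau}$. If $\alpha=\tau=2$, every finite product lies in $\mathcal{SG}_1$.

Let $\eta\sim\Lambda(y_k)$ with $y_k=k!$, and put $\lambda_k^0=\varphi(y_k)/y_k$. For fixed $\eps\in(0,1)$ and large $k$, we have $\psi_\eta'((1+\eps)\lambda_k^0)\ge y_k/2$. For large $k$ there are also tilts $\lambda_k\sim\lambda_k^0$ under which $y_k$ has mass $1/2$, and $\psi_\eta'(\lambda_k)\le y_k-1$.
\end{lemma}

\usage{This supplies the inputs for Theorems~\ref{thm:lower} and~\ref{thm:deeplower}.}

\begin{proof}
Each factor satisfies $\int e^{\varphi}d\Lambda\le5/4$, and $|(x,y)|^\alpha\le|x|^\alpha+|y|^\alpha$. Markov's inequality gives the first claim. For $|z|\ge1$,
\[
 \cosh(\lambda z)-1\le\min\{1,\lambda^2/2\}\,z^2e^{z^2/2}e^{\lambda^2/2}.
\]
So for $\alpha=\tau=2$, the moment generating function of a factor is at most $1+\frac14\min\{1,\lambda^2/2\}e^{\lambda^2/2}\le e^{\lambda^2/2}$. This gives the second claim.

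Now let $0\le\lambda\le2\lambda_k^0$, with $k$ large. For $j>k$ we have $\lambda y_j\le\varphi(y_j)$, because $\lambda_{k+1}^0/\lambda_k^0\to\infty$. The atoms above $y_k$ thus contribute at most $\sum_{j>k}y_je^{-y_j}\le1$ to each of $\E e^{\lambda\eta}$ and $\E[\eta e^{\lambda\eta}]$. The atoms below $y_k$ contribute at most $e^{\lambda y_{k-1}}=e^{o(\varphi(y_k))}$ to $\E e^{\lambda\eta}$. The atom $y_k$ contributes
\[
 \exp\bigl((\lambda/\lambda_k^0-1+o(1))\varphi(y_k)\bigr).
\]
Also $\E e^{\lambda\eta}\ge1$. Hence the tilted mass of $y_k$ tends to $0$ at $(1-\eps)\lambda_k^0$ and to $1$ at $(1+\eps)\lambda_k^0$.

The negative atoms lower the tilted mean by at most $\E|\eta|$, which gives the lower bound on $\psi_\eta'$. The intermediate value theorem gives $\lambda_k\sim\lambda_k^0$ with tilted mass $1/2$. At this tilt, $\psi_\eta'(\lambda_k)\le y_k/2+y_{k-1}+1\le y_k-1$.
\end{proof}

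\end{document}
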